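\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Averaged SGD on the $\ell_1$ Loss\\ via a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online linear regression with Gaussian features when an oblivious adversary corrupts a fraction $\eta<1$ of the responses. Pesme and Flammarion (2020) proved that averaged stochastic gradient descent on the $\ell_1$ loss has prediction error $\tilde O(1/((1-\eta)^2n))$, with leading terms that do not involve the conditioning of the features. Most of their proof goes into bounding the last iterate. We give a short, self-contained proof which needs no convergence rate for that iterate. The partial sums of the errors obey a recursion of their own, and a one-line maximum principle removes the last iterate from it. What remains is controlled by Jensen's inequality and a single second-moment estimate. The resulting bound has explicit constants and holds for every $n$ and every initial step size.
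\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) on the absolute loss is one of the simplest ways to fit a linear model to a stream that contains outliers. Each update uses only the sign of a residual, so a grossly corrupted response moves the estimate no further than a clean one. Pesme and Flammarion~\cite{PF} showed that the method is also statistically accurate. In the model
\[
y=\ps{x}{\theta^*}+\varepsilon+b,
\]
where $x$ and $\varepsilon$ are Gaussian and $b$ is an independent corruption, the averaged iterate with step sizes $\gamma_0/\sqrt n$ converges at rate $\tilde O(1/n)$. The smallest eigenvalue $\mu$ of the feature covariance enters their bound only at order $n^{-3/2}$.

This last feature is what makes their proof long. The usual summation by parts leaves the last iterate as a boundary term, and the crude bound on that term costs $1/(\mu n)$. To do better, \cite{PF} establishes rates for the first two moments of the excess loss of the last iterate, with unbounded gradients and without projections. Since the theorem itself concerns only the average, it is natural to ask:
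\begin{quote}
\textit{Can the rate of the averaged iterate be obtained without a rate for the last iterate?}
\end{quote}

We show that it can. The last error is the increment of the running sum of the errors. At a time when the $L^2$ norm of this sum is largest, the increment has a favourable sign and can be dropped. We keep the linearisation scheme of~\cite{PF} and simplify the proof in three ways: a) the last-iterate analysis disappears; b) the three moment lemmas of \cite[Appendix~A]{PF} give way to one estimate on a sum that telescopes; c) the closed form of the loss, its Hessian and the four technical lemmas of \cite[Appendix~D]{PF} are no longer needed, because one application of Jensen's inequality supplies all the curvature information we use. No result of~\cite{PF} is assumed.

Section~\ref{sec:problem} sets up the model and Section~\ref{sec:f} gives two properties of the gradient. The theorem is stated in Section~\ref{sec:thm} and the steps of its proof in Section~\ref{sec:sketch}. Appendices~\ref{app:moment}--\ref{app:main} contain the complete proof. Appendix~\ref{app:sigma} deals with a misprint in the original statement.

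\subsection{Related work}

\paragraph{Online robust regression.}
The theorem proved here is due to~\cite{PF}. So are the gradient formula (Lemma~\ref{lem:grad}) and, with another constant and another proof, inequality~\eqref{eq:lin}. Inequality~\eqref{eq:growth} is a variant of their comparison between prediction error and excess loss. Later work has moved to other models and schedules. Shen, Xia and Zhou~\cite{SXZ} design step sizes for online quantile regression. Zhang, Huo, Chen and Xie~\cite{ZHCX} bound the moments of the iterates through a piecewise Lyapunov function and allow sub-exponential features. Wei, Li, Wang and Wu~\cite{WLWW} treat constant steps and suffix averages. We know of no proof of the bound of~\cite{PF} other than the original one.

\paragraph{Averaged stochastic approximation.}
Averaging and its analysis by summation by parts go back to~\cite{Rup,PJ}, with non-asymptotic versions in~\cite{BM}. Two further ideas that we use come from Bach's work on logistic regression~\cite{Bach}. One is to bound the linearisation error by a quantity that SGD controls without strong convexity. The other is to estimate the squared distance and the accumulated progress together. Closest to our treatment of the partial sums are Gadat and Panloup~\cite{GP}, who carry out a spectral analysis of the second-order dynamics of the average. Their theorem is for steps $n^{-\beta}$ with $\beta\in(1/2,1)$ and takes an $L^4$ rate for the iterates as input. Our maximum principle is the familiar stability argument for the implicit Euler scheme, written in $L^2$. Its role here is to replace the last-iterate techniques of~\cite{SZ,HLPR} on which~\cite{PF} builds.

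\section{Problem formulation}\label{sec:problem}

The observations $(x_k,y_k)_{k\ge1}$ are independent copies of a pair $(x,y)\in\R^d\times\R$ satisfying the assumptions of~\cite{PF}:
\begin{enumerate}[leftmargin=12mm,label=(\textbf{A.\arabic*})]
\item \textbf{Linear model.} $y=\ps{x}{\theta^*}+\varepsilon+b$ for some $\theta^*\in\R^d$.
\item \textbf{Features.} $x\sim\mathcal N(0,H)$, where $H$ has smallest eigenvalue $\mu>0$ and trace $R^2$.
\item \textbf{Dense noise.} $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, independently of $x$.
\item \textbf{Oblivious outliers.} $b$ is independent of $(x,\varepsilon)$, and $\mathbb P(b\ne0)=\eta<1$.
\end{enumerate}
The outliers enter the bound through the \emph{effective outlier proportion} $\tilde\eta$, given by\footnote{This is the quantity used in the proofs of~\cite{PF}. It agrees with their definition $\tilde\eta=\eta(1-\E e^{-b^2/2\sigma^2})$ when that expectation is conditional on $b\ne0$. Read unconditionally, their definition gives $1-\tilde\eta=1-\eta+\eta p\in[p,2p]$, which changes only numerical constants.}
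\[
p:=1-\tilde\eta:=\E\,e^{-b^2/2\sigma^2}\in[1-\eta,1].
\]
For a fixed $\theta_0\in\R^d$ and $\gamma_0>0$, the algorithm is
\begin{equation}\label{eq:sgd}
\theta_k=\theta_{k-1}+\gamma_kv_k,\qquad
v_k=\sgn\big(y_k-\ps{x_k}{\theta_{k-1}}\big)\,x_k,\qquad
\gamma_k=\frac{\gamma_0}{\sqrt k},
\end{equation}
and its output is $\bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k$.

We set $f'(\theta):=-\E[\sgn(y-\ps{x}{\theta})\,x]$. This is the gradient of $f(\theta)=\E[\,|y-\ps{x}{\theta}|-|y|\,]$, although $f$ itself is never used. Let $\F_k$ be generated by the first $k$ observations. The gradient noise $\xi_k:=v_k+f'(\theta_{k-1})$ satisfies
\begin{equation}\label{eq:noise}
\E[\xi_k\mid\F_{k-1}]=0,\qquad
\E[\xi_k\xi_k^\top\mid\F_{k-1}]\preceq\E[v_kv_k^\top\mid\F_{k-1}]\preceq H.
\end{equation}
We write $\|u\|_M^2=\ps{u}{Mu}$, and $\Lt{X}=(\E X^2)^{1/2}$ for a real random variable $X$. All the moments below are finite, because $\|v_k\|\le\|x_k\|$ and $f'$ is bounded.

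\section{Structure of the gradient $f'$}\label{sec:f}

With Gaussian data, $f'$ is a positive multiple of the least-squares gradient.

\begin{lemma}\label{lem:grad}
Under (A.1--A.4), $f'(\theta)=\alpha(\|\theta-\theta^*\|_H)\,H(\theta-\theta^*)$ for all $\theta\in\R^d$, where
\[
\alpha(z)=\sqrt{\frac2\pi}\;\frac{\E\,e^{-b^2/2(\sigma^2+z^2)}}{\sqrt{\sigma^2+z^2}}.
\]
\end{lemma}

We denote
\[
a:=\alpha(0)=\sqrt{\frac2\pi}\,\frac p\sigma,\qquad L:=1+\ln\frac1p,
\]
so that $aH(\theta-\theta^*)$ is the linearisation of $f'$ at $\theta^*$. The next lemma bounds both the linearisation error and the distance to $\theta^*$ in terms of one quantity.

\begin{lemma}\label{lem:curv}
Assume (A.1--A.4). For $\theta\in\R^d$ let $u=\theta-\theta^*$ and $g=\ps{f'(\theta)}{u}$. Then $g\ge0$ and
\begin{align}
\|aHu-f'(\theta)\|_{H^{-1}}&\le\frac{L}{\sigma}\,g,\label{eq:lin}\\
\|u\|_H&\le\sqrt{\frac ga}+\frac{g}{a\sigma}.\label{eq:growth}
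\end{align}
\end{lemma}

Both follow from a two-sided bound on the ratio $a/\alpha(z)$. The two terms of~\eqref{eq:growth} correspond to the quadratic growth of the loss near $\theta^*$ and its linear growth far away.

\section{Convergence guarantee}\label{sec:thm}

\begin{theorem}\label{thm:main}
Assume (A.1--A.4) and let the iterates follow~\eqref{eq:sgd}. For $n\ge1$ put
\[
K=\frac{\|\theta_0-\theta^*\|^2}{\gamma_0}+4\gamma_0R^2\ln(en).
\]
Then
\[
\E\|\bar\theta_n-\theta^*\|_H^2\le
\frac{19\,\sigma^2d}{(1-\tilde\eta)^2\,n}
+\frac{5\big(2+\ln\frac1{1-\tilde\eta}\big)^2K^2}{(1-\tilde\eta)^2\,n}
+\frac{12\,\sigma^3K}{\gamma_0^2\mu^2(1-\tilde\eta)^3\,n^{3/2}}.
\]
\end{theorem}

Since $K^2\le2\|\theta_0-\theta^*\|^4/\gamma_0^2+32\gamma_0^2R^4\ln^2(en)$, we recover the four terms of the theorem in \cite[Section~4]{PF}:
\begin{align}
\E\|\bar\theta_n-\theta^*\|_H^2
&=O\Big(\frac{\sigma^2d}{(1-\tilde\eta)^2n}\Big)
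+\tilde O\Big(\frac{\|\theta_0-\theta^*\|^4}{\gamma_0^2(1-\tilde\eta)^2n}\Big)
+\tilde O\Big(\frac{\gamma_0^2R^4}{(1-\tilde\eta)^2n}\Big)\nonumber\\
&\qquad+\tilde O\Big(\frac{\sigma^3}{\gamma_0^2\mu^2(1-\tilde\eta)^3n^{3/2}}
\Big(\frac{\|\theta_0-\theta^*\|^2}{\gamma_0}+\gamma_0R^2\Big)\Big).\label{eq:PF}
\end{align}
The first term has no logarithm, and the three terms of order $1/n$ are free of $\mu$. Nothing is lost in the hidden factors. We have $2+\ln\frac1{1-\tilde\eta}\le3\ln\frac2{1-\eta}$, and each of the last three terms has one factor $\ln(en)$ fewer than in the explicit bound of \cite[Appendix~C]{PF}. The two additional terms of order $n^{-2}$ in that bound do not appear here.

The last term of~\eqref{eq:PF} is printed in~\cite{PF} with $\sigma^2$ in place of $\sigma^3$. This is a misprint: the last step of their proof multiplies a quantity $a_1(n)$, which is proportional to $\sigma$, by $2\sigma^2$ and records the product as $2\sigma a_1(n)$. The printed form follows from Theorem~\ref{thm:main} if $\sigma\le1$, or if the hidden constant may depend on $\sigma$. Uniformly in $\sigma$ it is false, as Appendix~\ref{app:sigma} shows.

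\section{Sketch of proof}\label{sec:sketch}

From now on we fix $n\ge1$ and work under the hypotheses of Theorem~\ref{thm:main}. Let $u_k=\theta_k-\theta^*$ and $g_k=\ps{f'(\theta_k)}{u_k}\ge0$, and define
\[
\err=\big(\E\|\bar\theta_n-\theta^*\|_H^2\big)^{1/2},\qquad
G=\sum_{k=0}^{n-1}\frac{g_k}{\sqrt{k+1}},\qquad
Z=\sum_{k=0}^{n-1}\frac{\|u_k\|_H}{\sqrt{k+1}}.
\]
There are three steps: we remove the last iterate, bound $\err$ in terms of $G$ and $Z$, and estimate these two sums.

Consider the partial sums $S_m=\sum_{k=0}^{m-1}u_k$, with $S_0=0$. Summation by parts gives an expression for $aHS_m+u_{m-1}/\gamma_m$. The classical route takes $m=n$ and bounds the boundary term separately. We instead write $u_{m-1}=S_m-S_{m-1}$, keep all $m\le n$, and use the following fact.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $X_0=0$ and let $X_1,\dots,X_n$ be square-integrable real random variables. For any $\lambda>0$ and $t_1,\dots,t_n\ge0$,
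\[
\lambda\Lt{X_n}\le\max_{1\le m\le n}\Lt{\lambda X_m+t_m(X_m-X_{m-1})}.
\]
\end{lemma}

Applied along each eigenvector of $H$, it yields a bound with no boundary term and no restriction on $\gamma_0$.

\begin{lemma}\label{lem:avg}
We have
\[
an\,\err\le2\sqrt{nd}+\frac{L\sqrt n}{\sigma}\Lt{G}+\frac{1}{\gamma_0\mu}\Lt{Z}.
\]
\end{lemma}

The weights in $G$ are proportional to the step sizes, so $G$ appears directly when $\|u_n\|^2$ is expanded. The sum $Z$ is then controlled through~\eqref{eq:growth}.

\begin{lemma}\label{lem:moment}
Let $\delta=K/(a\sigma\sqrt n)$. Then $\Lt{G}\le K$ and $\Lt{Z}\le\sqrt n\,\big(\sqrt{2\sigma\delta}+\delta\big)$.
\end{lemma}

When $a\gamma_0\mu\sqrt n\ge1$, the theorem follows by substituting Lemma~\ref{lem:moment} into Lemma~\ref{lem:avg}. For smaller $n$ the triangle inequality takes the place of Lemma~\ref{lem:avg}.

\section{Conclusion}

The guarantee of Pesme and Flammarion follows from the gradient formula, Jensen's inequality, one second-moment estimate and a maximum principle for the partial sums. Gaussianity is used only to obtain Lemma~\ref{lem:curv} and to bound $\E\|x\|^4$. It would be interesting to know which other designs and robust losses satisfy inequalities of the form \eqref{eq:lin} and~\eqref{eq:growth}.

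\appendix

\section{Second-moment bound}\label{app:moment}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Expand $\|u_k\|^2=\|u_{k-1}+\gamma_kv_k\|^2$, use $\ps{v_k}{u_{k-1}}=\ps{\xi_k}{u_{k-1}}-g_{k-1}$, and sum over $k\le m$:
\begin{equation}\label{eq:energy}
A_m:=\|u_m\|^2+2\sum_{k=1}^m\gamma_kg_{k-1}
=\|u_0\|^2+\sum_{k=1}^m\gamma_k^2\|v_k\|^2+2\sum_{k=1}^m\gamma_k\ps{\xi_k}{u_{k-1}}.
\end{equation}
Let $A=\max_{0\le m\le n}\Lt{A_m}$ and $V=\gamma_0^2R^2\ln(en)\ge R^2\sum_{k=1}^n\gamma_k^2$. Since $\E\|x\|^4=R^4+2\tr H^2\le4R^4$, the first sum on the right has $L^2$ norm at most $2V$. By~\eqref{eq:noise}, the terms of the second sum are orthogonal, and
\[
\E\ps{\xi_k}{u_{k-1}}^2\le R^2\,\E\|u_{k-1}\|^2\le R^2\,\E A_{k-1}\le R^2A.
\]
Therefore
\[
A\le\|u_0\|^2+2V+2\sqrt{VA}\le\|u_0\|^2+4V+\frac A2=\gamma_0K+\frac A2 .
\]
So $A\le2\gamma_0K$. As $0\le2\gamma_0G\le A_n$, we get $\Lt{G}\le K$.

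By~\eqref{eq:growth}, the Cauchy--Schwarz inequality and $\sum_{k=1}^nk^{-1/2}\le2\sqrt n$,
\[
Z\le\Big(\frac{2\sqrt n\,G}{a}\Big)^{1/2}+\frac{G}{a\sigma}.
\]
Taking $L^2$ norms and using $\E G\le\Lt{G}\le K=a\sigma\delta\sqrt n$ gives the second claim.
\end{proof}

\section{Results on the gradient $f'$}\label{app:f}

In both proofs we write $u=\theta-\theta^*$, $z=\|u\|_H$ and $s=\sqrt{\sigma^2+z^2}$.

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $\zeta=\ps{x}{u}-\varepsilon\sim\mathcal N(0,s^2)$, so that $f'(\theta)=\E[\sgn(\zeta-b)\,x]$. The pair $(x,\zeta)$ is jointly Gaussian and independent of $b$, hence $\E[x\mid\zeta,b]=\zeta\,Hu/s^2$. Since $\zeta$ is centred,
\[
\E[\zeta\sgn(\zeta-b)\mid b]=2\int_b^\infty t\,\frac{e^{-t^2/2s^2}}{s\sqrt{2\pi}}\,dt=\sqrt{\frac2\pi}\,s\,e^{-b^2/2s^2}.
\]
Multiply by $Hu/s^2$ and average over $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
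By Lemma~\ref{lem:grad}, $g=\alpha(z)z^2\ge0$ and $a/\alpha(z)=(s/\sigma)(p/q)$, where $q=\E\,e^{-b^2/2s^2}$. Since $s\ge\sigma$ we have $q\ge p$. Jensen's inequality for the concave map $t\mapsto t^{\sigma^2/s^2}$ gives $q\le p^{\sigma^2/s^2}$. Using also $e^{-t}\ge1-t$ and $z^2/s^2\le z/\sigma$, we obtain
\begin{equation}\label{eq:ratio}
1-\frac z\sigma\ln\frac1p\;\le\;p^{z^2/s^2}\;\le\;\frac{a}{\alpha(z)}\;\le\;\frac s\sigma\;\le\;1+\frac z\sigma.
\end{equation}
Thus $|a-\alpha(z)|\le L\alpha(z)z/\sigma$. This proves~\eqref{eq:lin}, whose left-hand side equals $|a-\alpha(z)|\,z$.

Multiplying the upper bound in~\eqref{eq:ratio} by $g/a$ gives $z^2\le g/a+zg/(a\sigma)$. If $z\le\sqrt{g/a}$ then~\eqref{eq:growth} is clear, and otherwise it follows on dividing by $z$.
\end{proof}

\section{Proof of the convergence guarantee}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Choose $m\in\{1,\dots,n\}$ maximising $\Lt{X_m}$. By the triangle inequality,
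\[
\Lt{(\lambda+t_m)X_m-t_mX_{m-1}}\ge(\lambda+t_m)\Lt{X_m}-t_m\Lt{X_{m-1}}\ge\lambda\Lt{X_m}\ge\lambda\Lt{X_n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
For $k\ge0$ let $t_k=\sqrt k/\gamma_0$ and
\[
w_k=(t_{k+1}-t_k)\,u_k+\big(aHu_k-f'(\theta_k)\big).
\]
The recursion~\eqref{eq:sgd} reads $t_{k+1}(u_{k+1}-u_k)=\xi_{k+1}-f'(\theta_k)$, that is,
\[
aHu_k+t_{k+1}u_{k+1}-t_ku_k=\xi_{k+1}+w_k.
\]
Sum over $0\le k<m$. Since $t_0=0$ and $t_mu_m=t_m(S_m-S_{m-1})+v_m$, we get
\begin{equation}\label{eq:sums}
aHS_m+t_m(S_m-S_{m-1})=\sum_{k=1}^m\xi_k-v_m+\sum_{k=0}^{m-1}w_k,\qquad1\le m\le n.
\end{equation}

Let a superscript $j$ denote the $j$-th coordinate in an orthonormal eigenbasis of $H$, and let $h_j$ be the corresponding eigenvalue. Define a random vector $W$ by $W^j=\sum_{k=0}^{n-1}|w_k^j|$. By~\eqref{eq:noise}, for every $m\le n$ the $j$-th coordinate of the right-hand side of~\eqref{eq:sums} has $L^2$ norm at most $\sqrt{nh_j}+\sqrt{h_j}+\Lt{W^j}$. Lemma~\ref{lem:max} with $X_m=S_m^j$ and $\lambda=ah_j$ therefore gives
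\[
a\sqrt{h_j}\,\Lt{S_n^j}\le2\sqrt n+\frac{\Lt{W^j}}{\sqrt{h_j}},\qquad j=1,\dots,d.
\]
Take the Euclidean norm over $j$. As $S_n=n(\bar\theta_n-\theta^*)$, this yields
\[
an\,\err\le2\sqrt{nd}+\big(\E\|W\|_{H^{-1}}^2\big)^{1/2}.
\]

It remains to bound $W$. The norm $\|\cdot\|_{H^{-1}}$ does not depend on the signs of the coordinates. Moreover $t_{k+1}-t_k\le1/(\gamma_0\sqrt{k+1})$ and $\|u_k\|_{H^{-1}}\le\|u_k\|_H/\mu$. With~\eqref{eq:lin}, we conclude that
\[
\|W\|_{H^{-1}}\le\sum_{k=0}^{n-1}\|w_k\|_{H^{-1}}
\le\frac{Z}{\gamma_0\mu}+\frac L\sigma\sum_{k=0}^{n-1}g_k
\le\frac{Z}{\gamma_0\mu}+\frac{L\sqrt n}{\sigma}\,G.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=1/(a\gamma_0\mu\sqrt n)$. Lemmas~\ref{lem:avg} and~\ref{lem:moment} give
\[
\err\le\frac2a\sqrt{\frac dn}+L\delta+\rho\big(\sqrt{2\sigma\delta}+\delta\big).
\]
We also have $\|\bar\theta_n-\theta^*\|_H\le\frac1n\sum_{k<n}\|u_k\|_H\le Z/\sqrt n$, so $\err\le\sqrt{2\sigma\delta}+\delta$ by Lemma~\ref{lem:moment}. Use the first bound if $\rho\le1$ and the second if $\rho>1$. In both cases
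\[
\err\le\frac2a\sqrt{\frac dn}+(L+1)\delta+\rho\sqrt{2\sigma\delta}.
\]
Squaring, and inserting the values of $\delta$ and $\rho$,
\[
\err^2\le\frac{12\,d}{a^2n}+\frac{3(L+1)^2K^2}{a^2\sigma^2n}+\frac{6K}{a^3\gamma_0^2\mu^2n^{3/2}}.
\]
Finally $1/a=\sqrt{\pi/2}\;\sigma/(1-\tilde\eta)$, and $6\pi\le19$, $3\pi/2\le5$, $6(\pi/2)^{3/2}\le12$.
\end{proof}

\section{The power of $\sigma$ in the last term}\label{app:sigma}

This appendix is not part of the proof of Theorem~\ref{thm:main}. It justifies the remark at the end of Section~\ref{sec:thm}.

\begin{proposition}
Fix $n\ge1$ and $\sigma>0$. Take $d=1$, $b=0$, $H=\mu=R^2=1/(8\sqrt n)$ and $\theta_0-\theta^*=\gamma_0=\sigma$. Then $\E\|\bar\theta_n-\theta^*\|_H^2\ge\sigma^2/(32\sqrt n)$.
\end{proposition}

\begin{proof}
Taking expectations in~\eqref{eq:energy} gives $\E u_k^2\le\sigma^2(1+\mu\ln(en))\le4\sigma^2$ for $k\le n$. Since $0\le\alpha\le1/\sigma$, Lemma~\ref{lem:grad} yields
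\[
|\E u_k-\E u_{k-1}|=\gamma_k\,|\E f'(\theta_{k-1})|\le\frac{\mu}{\sqrt k}\,\E|u_{k-1}|\le\frac{2\mu\sigma}{\sqrt k}.
\]
Summing, $\E u_k\ge\sigma-4\mu\sigma\sqrt n=\sigma/2$ for all $k\le n$. Hence $\E[\bar\theta_n-\theta^*]\ge\sigma/2$, and the error is at least $\mu\sigma^2/4$.
\end{proof}

In this example the first three terms of~\eqref{eq:PF} are $\tilde O(\sigma^2/n)$. With $\sigma^2$ in its numerator, the fourth would be $\tilde O(\sigma/\sqrt n)$. For $\sigma=n$ the whole bound would then be $\tilde O(n)$, whereas the error is at least $n^{3/2}/32$. With $\sigma^3$, the last term of Theorem~\ref{thm:main} is of order $\sigma^2/\sqrt n$, because $\sigma\le K\le2\sigma$ here. The example thus attains that term up to a numerical constant.

\end{document}
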